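\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[inline]{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\W}{{\mathbf W}}
\newcommand{\KC}{{\mathcal K}}

\title{Reversing machines of finite depth:\\ the time and memory cost of backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward pass of a neural network takes about as long as the forward pass, provided that all activations have been stored. Checkpointing trades part of this memory for time, and its optimal schedules are known. We prove that a tradeoff is forced on all algorithms. There are explicit networks with $N$ parameters, evaluated in $N$ steps, whose exact derivatives cannot be computed in $CN$ steps by any program, unless its memory exceeds that of the forward pass by a factor $N^{\Omega(1/C^2)}$. Thus, no form of the Baur--Strassen theorem preserves time and space at once. For ordinary wide dense networks of depth $L$, accessed through matrix products, our bound is sharp: with $r+1$ products per layer, the least memory is $\Theta_r(L^{1/r})$ activation vectors. The results hold for analytic programs over the reals and for arbitrary programs over large finite fields.
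\end{abstract}

\section{Introduction}

Deep learning rests on the fact that a gradient costs only a constant factor more time than the function itself~\cite{linnainmaa,baur}. Vertechi and Bergomi~\cite{vertechi} give this fact a symmetric form. The forward pass of a network is the resolvent of a {\em machine of finite depth}, and the backward pass is the resolvent of the dual machine. The symmetry does not extend to memory. The forward pass of a sequential network needs one layer of activations at a time, whereas the dual machine depends on all of them, in reverse order.

There are two standard remedies. The first changes the architecture so that it can be run backwards~\cite{gomez,sander}. The second, {\em checkpointing}, stores a few activations and recomputes the others. At depth $L$, it needs $r$ forward evaluations per layer and $O(rL^{1/r})$ stored activations, so that both overheads can be made logarithmic. This is due to Griewank~\cite{griewank} and parallels Bennett's reversible simulation~\cite{bennett}. The case $r=2$ is the square-root scheme commonly used in training~\cite{chen}.

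Optimal checkpointing schedules are known~\cite{grimm,revolve}, but they are optimal only among methods that store and recompute whole states. A general algorithm may store combinations of activations, split vectors into summands, or read the weights in any order. Such freedom can matter: Cook and Mertz~\cite{cook} used it to beat the analogous pebbling bound for tree evaluation. Moreover, linear programs can be transposed with no loss in time or space~\cite{bostan}. The closest lower bounds that we know for general algorithms concern reversible simulation~\cite{frank} and hashing~\cite{dziembowski}, and they hold relative to an oracle.

\paragraph{Aim.} We ask whether some algorithm computes the backward pass within constant factors of both the time and the memory of the forward pass. Memory always means working memory, and the weights are read-only input.

\paragraph{Contributions.} We show that
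\begin{enumerate*}
\item no such algorithm exists: for unrestricted programs, a constant overhead in time forces a polynomial overhead in memory (\cref{thm:general});
\item for wide dense networks with any non-affine analytic activation, checkpointing is asymptotically optimal among all algorithms that access the weights linearly (\cref{thm:dense});
\item both statements persist over large finite fields, where memory is counted in bits and local computation is arbitrary (\cref{thm:finite}).
\end{enumerate*}
The first statement involves no oracle and no unproved assumption.

\paragraph{Structure.} \Cref{sec:reversal} proves a lower bound for an abstract model, which is defined in \cref{sec:protocols}. \Cref{sec:information} measures what a computation reveals about the weights. In \cref{sec:order} we show that a correct computation respects the order of the layers even after it has been cut into pieces and rearranged. \Cref{sec:sweeps} turns this into a bound on its length. \Cref{sec:programs} applies the bound to programs.

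\section{Reversal}
\label{sec:reversal}

We treat the weights as players who exchange messages. Following Abelson~\cite{abelson}, we measure a message by the rank of its differential. The idea that a chain must be evaluated in order underlies lower bounds for pointer chasing~\cite{nisan}. Here it is not sufficient on its own, since one forward and one backward pass respect that order. The main step is a rearrangement argument. If the memory is small, the pieces of a computation can be replayed in any order, given a few memory states. The order of the layers must then be respected in every such replay, with few exceptions.

\subsection{Protocols}
\label{sec:protocols}

Fix a width $n$, a depth $L$, real analytic maps $\sigma_1, \dots, \sigma_L \colon \R^n \to \R^n$, and vectors $x_0, v_L \in \R^n$. Given $n \times n$ matrices $W_1, \dots, W_L$, the forward and backward passes are
\begin{align*}
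z_\ell &= W_\ell x_{\ell-1}, & x_\ell &= \sigma_\ell(z_\ell),\\
u_\ell &= D\sigma_\ell(z_\ell)^* v_\ell, & v_{\ell-1} &= W_\ell^* u_\ell,
\end{align*}
where $^*$ denotes the transpose. These are the resolvents of a sequential machine and of its dual. The task is to compute $x_L$ and $v_0$. Let $H_\ell$ be the Hessian of $z \mapsto \langle v_\ell, \sigma_\ell(z)\rangle$ at $z_\ell$.

\begin{definition}
The network is {\em regular} if, for some choice of weights, all vectors $x_{\ell-1}, u_\ell$ are nonzero and all matrices $D\sigma_\ell(z_\ell), H_\ell$ are invertible.
\end{definition}

By analyticity, these conditions then hold on a dense open set of weights.

A player who sees a whole matrix could invert it. We therefore write $W_\ell = W_\ell^1 + W_\ell^2$ and give the two {\em shares} to different players. The tuple $\W$ of all shares ranges over a nonempty connected open set $\Omega \subseteq \R^{2Ln^2}$. A {\em quantity} is an analytic map $a \colon \Omega \to \R^d$, and its {\em dimension} $h(a)$ is the generic rank of its differential. We write
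\begin{equation*}
h(a \mid b) = h(a,b) - h(b)
\quad\text{ and }\quad
I(a; a' \mid b) = h(a \mid b) - h(a \mid a', b),
\end{equation*}
and we say that $b$ {\em determines} $a$ if $h(a \mid b) = 0$.

\begin{definition}\label{def:protocol}
A {\em protocol} with $T$ {\em visits} and memory $k$ consists of a word $\ell_1 \dots \ell_T$ in the letters $1, \dots, L$ and of quantities $s_0, s'_1, s_1, \dots, s'_T, s_T$, each with at most $kn$ coordinates, such that
\begin{itemize}
\item $s_0$ is constant;
\item $s_{t-1}$ and $W^1_{\ell_t}$ determine $s'_t$;
\item $s_{t-1}$, $s'_t$, and $W^2_{\ell_t}$ determine $s_t$;
\item $s_T$ determines $x_L$ and $v_0$.
\end{itemize}
Its {\em transcript} is $(s'_1, s_1, \dots, s'_T, s_T)$.
\end{definition}

Here $k$ is a positive integer, and $s_t$ plays the role of the memory after $t$ visits.

\subsubsection*{Example}

Let every $\sigma_\ell$ apply a non-affine analytic function $\sigma \colon \R \to \R$ to each coordinate. Examples are tanh, sigmoid, softplus, GELU, and the square. Suppose that $x_0 \neq 0$ and that $v_L$ has no zero coordinate. Then the network is regular. Indeed, choose $\zeta \neq 0$ at which $\sigma, \sigma', \sigma''$ do not vanish. Take $W_1$ with $W_1 x_0 = \zeta \mathbf 1$, and let the other weights be $\zeta/\sigma(\zeta)$ times the identity. Then $z_\ell = \zeta \mathbf 1$, each $v_\ell$ is a nonzero multiple of $v_L$, and $H_\ell = \sigma''(\zeta)\operatorname{diag}(v_\ell)$.

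\subsection{Information}
\label{sec:information}

From now on the network is regular. Layer $\ell$ has two {\em queries}, $x_{\ell-1}$ and $u_\ell$, with {\em results} $z_\ell$ and $v_{\ell-1}$. The {\em answers} of a share $A$ of this layer are $Ax_{\ell-1}$ and $A^*u_\ell$, so each result is a sum of two answers. The {\em trace} is the list of all $4L$ answers. It determines all queries and results.

We will only use the following properties of $h$. They are proved in \cref{sec:dimension}.

\begin{proposition}\label{prop:axioms}
The following hold.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $0 \le h(a \mid b, b') \le h(a \mid b)$, and constants have dimension $0$.
\item A quantity with $d$ coordinates has dimension at most $d$, and $h(\W) = 2Ln^2$. A quantity computed from others is determined by them. Moreover, $x_\ell$ determines $z_\ell$, and any two of $z_\ell, u_\ell, v_\ell$ determine the third.
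\item If $h(y \mid b) < j$, there is a quantity $e$ with $h(e) < j$ such that $b$ and $e$ determine $y$.
\item Let $a$ be the answer of a share $A$ to a query $y$. Then $I(A; y, a) \ge n$. If $h(y \mid \kappa, A) \ge j$ for a quantity $\kappa$ and an integer $j \ge 1$, then
\begin{equation*}
I(A; y, a \mid \kappa) \ge n - h(\kappa)/j.
\end{equation*}
\end{enumerate}
\end{proposition}

By (P1), $h$ obeys the basic inequalities for entropy. In particular,
\begin{equation}\label{eq:common}
h(y \mid \kappa) \le h(y \mid \kappa, A) + h(y \mid \kappa, A') + I(A; A' \mid \kappa),
\end{equation}
because $I(A; y \mid \kappa) \le I(A; A' \mid \kappa) + I(A; y \mid \kappa, A')$.

\begin{definition}
A {\em conversation} is a finite sequence of quantities $m_1, m_2, \dots$, with {\em records} $\kappa_i = (m_1, \dots, m_i)$. Each $m_i$ is labeled either as a {\em message} of a share $A$, in which case $\kappa_{i-1}$ and $A$ must determine it, or as a {\em hint}. A hint is arbitrary and has {\em cost} $h(m_i \mid \kappa_{i-1})$. A quantity is {\em public} once the record determines it. The {\em leak} of a share $A$ is
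\begin{equation*}
\lambda(A) = \sum I(A; m_i \mid \kappa_{i-1}),
\end{equation*}
where the sum runs over all $m_i$ that are not messages of $A$.
\end{definition}

The leak is what one learns about a share while it is silent.

\begin{proposition}\label{prop:leak}
The sum of all leaks is at most the total cost of the hints. If there are no hints, then $I(A; A' \mid \kappa_i) = 0$ for all distinct shares $A, A'$ and all $i$.
\end{proposition}
\begin{proof}
Let $\Gamma_i = \sum_A h(A \mid \kappa_i) - h(\W \mid \kappa_i)$. Then $\Gamma_0 = 0$ by (P2), and $\Gamma_i \ge I(A; A' \mid \kappa_i) \ge 0$ by subadditivity. Moreover,
\begin{equation*}
\Gamma_i - \Gamma_{i-1} \le h(m_i \mid \kappa_{i-1}) - \sum_A I(A; m_i \mid \kappa_{i-1}).
\end{equation*}
If $m_i$ is a message of $A$, the term of $A$ cancels $h(m_i \mid \kappa_{i-1})$. Summing over $i$ proves both claims.
\end{proof}

Let us now fix a protocol, set $j = 4Tk + 10L$, and assume that
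\begin{equation}\label{eq:wide}
26Lj < n/2.
\end{equation}
Every conversation below consists of quantities determined by the transcript and the trace, together with further hints of total dimension at most $n$. Hence, all its records satisfy
\begin{equation}\label{eq:short}
h(\kappa) \le 2Tkn + 4Ln + n \le jn/2.
\end{equation}
When the record is $\kappa$, we say that $A$ {\em almost knows} $y$ if $h(y \mid \kappa, A) < j$.

\begin{proposition}\label{prop:exposure}
Let $A$ be a share and $y$ a query of its layer. Suppose that at some moment the record is empty or $A$ does not almost know $y$. If $y$ and the answer of $A$ are public at a later moment, and $A$ sends no message in between, then $\lambda(A) \ge n/2$.
\end{proposition}
\begin{proof}
Let $\kappa, \kappa'$ be the two records and $a$ the answer. By the chain rule, $\lambda(A) \ge I(A; \kappa' \mid \kappa) \ge I(A; y, a \mid \kappa)$. Apply (P4) and \cref{eq:short}.
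\end{proof}

A protocol need not compute the intermediate vectors explicitly. Nevertheless, its transcript nearly determines them.

\begin{proposition}\label{prop:trace}
We have $h(\textup{trace} \mid \textup{transcript}) \le 24Lj$.
\end{proposition}
\begin{proof}
Let $\kappa$ be the record of a conversation without hints. Let $y$ be a query with result $\rho$, in a layer with shares $A, A'$. Suppose that $h(\rho \mid \kappa) \le 2j$ and that further messages from the other layers can make $y$ public. We claim that $h(y \mid \kappa) \le 2j$ and that both answers $a$ satisfy $h(a \mid \kappa) \le 6j$.

Continue the conversation by making $y$ public, letting $A'$ answer, and giving $\rho$ as a hint. The answer of $A$ is now public, and $\lambda(A) \le 2j < n/2$ by \cref{prop:leak}. \Cref{prop:exposure} gives $h(y \mid \kappa, A) < j$. The same holds for $A'$, so \cref{eq:common,prop:leak} give $h(y \mid \kappa) \le 2j$. The answer $a$ of $A$ is determined by $(y, A)$ and also by $(y, \rho, A')$. Thus \cref{eq:common} gives $h(a \mid \kappa) \le 2j + 4j$, and the claim follows by symmetry.

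Apply the claim, with $\kappa$ the transcript, to $x_{L-1}, \dots, x_0$ in this order. This is possible by induction, because $x_L$ is public, $x_\ell$ determines the result $z_\ell$, and the layers below $\ell$ can make $x_{\ell-1}$ public. Hence the forward answers have dimension at most $12Lj$ given the transcript.

Next, extend $\kappa$ by the forward answers, sent as messages in their natural order, and apply the claim to $u_1, \dots, u_L$. Now $v_0$ and all $z_\ell$ are public. Given the record, $u_{\ell-1}$ determines the result $v_{\ell-1}$ for $\ell > 1$, and the layers above $\ell$ can make $u_\ell$ public. Hence the backward answers add at most $12Lj$.
\end{proof}

\subsection{Order}
\label{sec:order}

\begin{definition}
Let $J = \{a, \dots, b\}$ be an interval of layers. In a given word, an {\em ascent} of $J$ is a subsequence that spells $a, a+1, \dots, b$, and a {\em descent} is one that spells $b, b-1, \dots, a$. A {\em round trip} is an ascent together with a descent that starts no earlier than the ascent ends. A {\em rearrangement with $c$ cuts} is obtained by cutting the word into $c+1$ consecutive pieces and permuting them.
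\end{definition}

\begin{proposition}\label{prop:order}
Consider a rearrangement with $c$ cuts of the word of the protocol. In any family of disjoint intervals, all but at most $4ck$ have a round trip in the rearranged word.
\end{proposition}
\begin{proof}
We build a conversation that starts with $c$ hints, namely the states $s_t$ at the cuts. We then replay the visits in the rearranged order. The state needed by each visit is public, as it is constant, or one of the hints, or was sent in the preceding visit.

During a visit the two shares take turns, starting with the first share. In its first turn, each share sends its message from the protocol. In every turn, the speaker then proceeds as follows. As long as its layer has a query that it almost knows and has never answered, it sends that query and its answer. If the query has not been sent before, this message is preceded by a hint of dimension less than $j$ given by (P3), and we say that the query is {\em opened}. The visit ends when both shares have had a turn and both have answered every opened query of the layer. This happens after finitely many turns, since a public query is almost known. After the last visit, the trace is given as a hint.

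By \cref{prop:trace,eq:wide}, the hints cost at most
\begin{equation*}
ckn + 2Lj + 24Lj < ckn + n/2.
\end{equation*}
Call a layer {\em sound} if both of its shares have leak less than $n/2$. By \cref{prop:leak}, at most $2ck$ layers are not sound.

At the end of its turn, a share does not almost know any unopened query of its layer. We may therefore apply \cref{prop:exposure} from the end of its latest turn, or from the empty record if it has had none. This has two consequences for a sound layer.
\begin{enumerate}[label=(\roman*)]
\item Both queries are opened. Otherwise, the final hint would make an unopened query and its answers public.
\item The result of a query is not public before the visit in which the query is opened. Otherwise, the opening message of one share would make the query and the answer of the other share public.
\end{enumerate}
For a sound layer $\ell$, let $\alpha_\ell$ and $\beta_\ell$ be the positions in the rearranged word at which $x_{\ell-1}$ and $u_\ell$ are opened. As $v_L$ is constant, we set $\beta_{L+1} = 0$ and regard $L+1$ as sound.

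Suppose that $\ell$ and $\ell+1$ are sound. If $\ell < L$, then $\alpha_\ell < \alpha_{\ell+1}$ by (ii), since $x_\ell$ determines $z_\ell$. We also claim that
\begin{equation*}
\beta_\ell \ge \max(\alpha_\ell, \beta_{\ell+1}).
\end{equation*}
The positions $\alpha_\ell$ and $\beta_{\ell+1}$ are distinct, and they make $z_\ell$ and $v_\ell$ public, respectively. If the claim failed, then $u_\ell$ and one of these two results would be public before the later position. By (P2), so would the other result, contradicting (ii).

Thus, whenever $a, \dots, b+1$ are sound,
\begin{equation*}
\alpha_a < \dots < \alpha_b \le \beta_b < \dots < \beta_a,
\end{equation*}
which is a round trip of $\{a, \dots, b\}$. A layer that is not sound affects at most two intervals of the family.
\end{proof}

\subsection{Sweeps}
\label{sec:sweeps}

We say that an interval {\em has $\nu$ sweeps} if the original word contains $f$ pairwise disjoint ascents and $g$ pairwise disjoint descents of it, with $f + g = \nu$. Disjoint subsequences are those with no common position. The next result shows that most subintervals have one more sweep.

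\begin{proposition}\label{prop:sweeps}
Suppose that an interval with $\nu \ge 2$ sweeps is partitioned into subintervals. Then all but at most $2\nu^3k$ of them have $\nu + 1$ sweeps.
\end{proposition}
\begin{proof}
Regard each of the given sweeps as a map from layers to positions. For an ascent $\alpha$ and a descent $\beta$, the difference $\alpha - \beta$ is strictly increasing. Hence it has a constant nonzero sign on every subinterval except at most one. Discard these exceptions for all $fg$ pairs. The remaining subintervals form at most $fg + 1$ runs of consecutive subintervals, on each of which all signs are constant.

Restrict the sweeps to one run $\{a, \dots, b\}$. If $\alpha < \beta$ on the run, then $\alpha(b) < \beta(b)$, so $\alpha$ ends before $\beta$ starts. If $\alpha > \beta$, then $\beta(a) < \alpha(a)$, so $\beta$ ends before $\alpha$ starts. List the restricted sweeps by starting position, and cut the word just before each sweep whose direction differs from that of its predecessor. This takes at most $\nu - 1$ cuts. It yields {\em upward} pieces, which contain the restricted ascents, and {\em downward} pieces, which contain the restricted descents.

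Place all downward pieces before all upward pieces, preserving the order within each group. By \cref{prop:order}, all but $4(\nu-1)k$ subintervals $J$ of the run have a round trip in the rearranged word. Either its ascent lies in the downward pieces or its descent lies in the upward pieces. In both cases we obtain a sweep of $J$ in the original word, disjoint from the given sweeps of the same direction.

The total number of exceptions is at most $fg + 4(fg+1)(\nu-1)k$. This is at most $2\nu^3k$, because $fg + 1 \le \nu^2/2$.
\end{proof}

\begin{theorem}\label{thm:protocol}
Let $r, k \ge 1$ be integers, and suppose that
\begin{equation}\label{eq:parameters}
L \ge \left(144(r+1)^5k\right)^r
\quad\text{ and }\quad
n \ge L^3.
\end{equation}
Then every protocol with memory $k$ for a regular network has more than $(r + 3/2)L$ visits.
\end{theorem}
\begin{proof}
We may assume that $T \le (r+2)L$. Then $52Lj < 400(r+2)kL^2 \le L^3$, so \cref{eq:wide} holds. By \cref{prop:order} with no cuts, the interval $\{1, \dots, L\}$ has $2$ sweeps.

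Let $M = 16(r+1)^5k$. Partition the layers into $M^r$ intervals whose lengths differ by at most one. Each length lies between $9^r \ge (r+2)^2$ and $2L/M^r$. Regard these intervals as the leaves of a complete $M$-ary tree of intervals, and apply \cref{prop:sweeps} on each of its $r$ levels, with $\nu = 2, \dots, r+1$. All leaves have $r+2$ sweeps, except for a fraction at most $2r(r+1)^3k/M$. The exceptional leaves contain a fraction of the layers that is at most
\begin{equation*}
\frac{4r(r+1)^3k}{M} = \frac{r}{4(r+1)^2} < \frac{1}{4(r+2)}.
\end{equation*}
An ascent and a descent share at most one position. Hence a leaf $J$ with $r+2$ sweeps receives at least $(r+2)|J| - (r+2)^2/4 \ge (r + 7/4)|J|$ visits. Therefore
\begin{equation*}
T \ge \left(r + \frac74\right)\left(1 - \frac{1}{4(r+2)}\right)L > \left(r + \frac32\right)L. \qedhere
\end{equation*}
\end{proof}

\section{Programs and performance}
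\label{sec:programs}

A {\em program} with $S$ registers has a state in $\R^S$, initially zero, and read-only input variables. In one step, it reads one variable and replaces the state by an analytic function of the state and that variable. The function may be defined only on an open set, so divisions are allowed. The program may branch on the signs of its registers, and every step of every branch may use a different function. The results must appear in the final state. This model contains arithmetic straight-line programs, at a cost of at most two steps per instruction.

We only require a program to be correct, within its time bound, on some nonempty open set of inputs. Each test is locally either identically zero or of constant sign on a smaller ball. By shrinking the set to a ball, we may thus assume that the program always follows the same branch.

\subsubsection*{Dense networks}

Deep learning libraries access a layer through products $W_\ell y$ and $W_\ell^* y$. More generally, a program has {\em linear access} if in each step, instead of reading one variable, it chooses a layer $\ell$ and receives $\Lambda_s(W_\ell)$. Here $\Lambda_s \colon \R^{n \times n} \to \R^S$ is any linear map that depends analytically on the state $s$. For instance, one step can multiply every stored vector by $W_\ell$.

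\begin{theorem}\label{thm:dense}
Consider a dense network with a pointwise, non-affine, analytic activation. Let $x_0 \neq 0$, and let $v_L$ have no zero coordinate.
\begin{enumerate}
\item For every integer $r \ge 1$, a program with linear access computes $x_L$ and $v_0$ in at most $(r+1)L$ steps with $\left(r\lceil L^{1/r}\rceil + 3\right)n$ registers.
\item Under \cref{eq:parameters}, every program with linear access and $kn$ registers that computes $x_L$ and $v_0$ takes more than $(r + 3/2)L$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim is standard multilevel checkpointing~\cite{griewank,chen}. Let $M = \lceil L^{1/r}\rceil$. To reverse a segment of at most $M^i$ layers, run it forward, store $z_\ell$ every $M^{i-1}$ layers, and reverse the resulting subsegments from last to first. Each layer is used at most $r$ times forward and once backward.

For the second claim, write $W_\ell = W^1_\ell + W^2_\ell$. Let $s_t$ be the state after step $t$ and let $s'_t = \Lambda_{s_{t-1}}(W^1_{\ell_t})$. By linearity, this is a protocol with memory $k$. The network is regular by the example in \cref{sec:protocols}, so \cref{thm:protocol} applies.
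\end{proof}

Let $n \ge L^3$. For fixed $r$, the least memory compatible with $r+1$ steps per layer is therefore $\Theta(L^{1/r})$ activation vectors. In particular, two steps per layer require $\Omega(L)$ vectors, as in plain backpropagation, and three steps require $\Omega(\sqrt L)$. If $\log\log L = o(\log k)$ and $\log k = o(\log L)$, the two bounds show that the least number of steps is
\begin{equation*}
(1 + o(1))\,\frac{L \log L}{\log k}.
\end{equation*}

\subsubsection*{Unrestricted programs}

A general program may combine weights nonlinearly and interleave the entries of all layers. We handle this with layers that have many parallel branches. Consider a network of width $n$ and depth $2L$, with the pointwise square as activation, and with
\begin{equation}\label{eq:branches}
W_\ell = \sum_{i=1}^m V_{\ell i} P_{\ell i} U_{\ell i}.
\end{equation}
The entries of the $n \times n$ matrices $V_{\ell i}, P_{\ell i}, U_{\ell i}$ and of the vectors $x_0, v_{2L}$ are all variables. Then
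\begin{equation*}
F = \langle v_{2L}, x_{2L} \rangle
\end{equation*}
is a polynomial in $N = 6Lmn^2 + 2n$ variables. By processing one branch at a time, a program computes $F$ in $N$ steps with $4n$ registers, using $O(N)$ additions and multiplications. The partial derivatives of $F$ with respect to $x_0$ and $v_{2L}$ are $v_0$ and $x_{2L}$. They fit in $2n$ registers, so the size of the output plays no role below.

\begin{theorem}\label{thm:general}
For all integers $C, K \ge 2$ there are $n, L, m$, with $N \le (CK)^{O(C^2)}$, such that no program with $4Kn$ registers computes the partial derivatives of $F$ with respect to $x_0$ and $v_{2L}$ in at most $CN$ steps.
\end{theorem}

The proof isolates groups of variables that are read at separate times, a method from the theory of branching programs~\cite{alon,borodin,beame}.

\begin{proof}
Let $k = 4K$, $R = 16C$, and $r = 2R$. Choose $L$ and $n$ with equality in \cref{eq:parameters}, and set
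\begin{equation*}
Q = 2L, \quad E = 2Q^2R^2, \quad \mu = 2QRn^2E^R, \quad m = 4\mu.
\end{equation*}
Then $N = L^{O(R)} = (CK)^{O(C^2)}$. Suppose that a program as in the statement exists, and restrict it to a ball on which it follows one branch.

{\em Pools.} Mark a least-read entry of each matrix $P_{\ell i}$. The marked entries are read at most $CN/n^2 \le 8CLm$ times in total. We can therefore select $L$ layers, in each of which the marked entries are read at most $8Cm$ times. In a selected layer, at least $m/2$ marked entries are read at most $R$ times each. From these we form two disjoint {\em pools} of $\mu$ entries. There are $Q$ pools in all.

{\em Classes.} The entries of the pools are read at most $QR\mu$ times. Cut the computation into $E$ consecutive segments, each containing at most $\mu/(2QR)$ of these reads. We treat the pools in turn, and each pool reserves at most $R$ segments. The segments reserved by earlier pools contain at most $\mu/2$ reads. Hence at least $\mu/2$ entries of the current pool are never read in them. There are at most $E^R + 1$ sets of at most $R$ segments, so some $n^2$ of these entries are read in exactly the same set of segments. They form the {\em class} of the pool, and we reserve those segments. In the end, no segment reads two classes, and at most $QR = rL$ segments read a class.

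{\em Freezing.} We fix all variables outside the classes at the values of a suitable point of the ball. Each entry of a class enters \cref{eq:branches} multiplied by a rank-one matrix, the product of a column of $V_{\ell i}$ and a row of $U_{\ell i}$. Different entries have different indices $i$, so the $n^2$ matrices of a class can be set equal to the matrix units. They are therefore a basis outside the zero set of a nonzero polynomial. After freezing, each selected layer has the form $W^1_\ell + W^2_\ell$, where the shares are affine bijective images of its two classes.

Absorb the frozen layers that follow a selected layer into its activation. Frozen layers before the first selected layer only replace $x_0$ by another constant and multiply the backward output by a fixed matrix. We need this matrix to be invertible and the resulting network of depth $L$ to be regular. These are conditions that certain polynomials do not vanish. They hold when $x_0 = v_{2L} = \mathbf 1$ and every $W_\ell$ is the identity, as the activations are then pointwise powers $z^{2^d}$ with $d \ge 1$. Hence some point of the ball satisfies all our conditions.

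{\em The protocol.} Each segment that reads a class is a visit in which only one share changes the state. Each other segment applies a fixed map to the state and can be merged with a neighbor. We obtain a protocol with memory $k$ and at most $rL$ visits, contradicting \cref{thm:protocol}.
\end{proof}

For fixed $C$ and growing $K$, the memory overhead is $N^{\Omega(1/C^2)}$. If instead $K$ is a large fixed power of $C$, the theorem shows that a polylogarithmic memory overhead forces a time overhead $\Omega(\sqrt{\log N/\log\log N})$.

\paragraph{Exactness.} With ideal real registers, exactness is a necessary hypothesis. For $\varepsilon \neq 0$, the perturbed recursion $x_\ell = \sigma_\ell(W_\ell x_{\ell-1}) + \varepsilon x_{\ell-2}$, with $x_{-1} = 0$, can be run backwards, as in~\cite{maclaurin,sander}. Its derivatives need $O(L)$ products and $O(n)$ registers, and they converge to the true ones as $\varepsilon \to 0$. This construction hides the history in the low-order digits of the registers. It is therefore natural to ask whether the lower bounds survive when memory is counted in bits and any encoding is allowed.

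\paragraph{Finite memory.} A {\em program over $\F_q$} has registers and inputs in $\F_q$. Its updates, and its choices of what to read or of which linear map to apply, are arbitrary functions. Derivatives of polynomials are formal.

\begin{theorem}\label{thm:finite}
The lower bounds of \cref{thm:dense,thm:general} hold for programs over $\F_q$, for every prime $q$ that is large enough in terms of the other parameters. In \cref{thm:dense}, the activation is a non-affine integer polynomial and $x_0, v_L$ are integer vectors. The bounds hold even for programs that are correct only on a fixed positive fraction of the inputs.
\end{theorem}

The proof, given in \cref{sec:finite}, replaces rank by Kolmogorov complexity.

\section{Conclusions}

A machine and its dual have the same algebraic structure, but they cannot in general be evaluated with the same resources. Any exact method of automatic differentiation must lose an unbounded factor in time or in memory, even on sequential networks. For wide dense networks under linear access, the loss is asymptotically that of checkpointing, whatever encoding of the activations is used.

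The results have three limitations. For unrestricted programs with time overhead $C$, we prove a memory overhead $N^{\Omega(1/C^2)}$, whereas checkpointing achieves $N^{O(1/C)}$, and we do not know the true exponent. The sharp bound for dense networks assumes $n \ge L^3$. Some condition on the width is necessary, since forward-mode differentiation needs only $O(nL)$ products and $O(n)$ registers, but ours may be far from the best one. Finally, we consider exact derivatives. The corresponding tradeoff for approximate gradients in fixed precision remains open.

\appendix

\section{Dimension of analytic quantities}
\label{sec:dimension}

The proof of (P4) uses conditionally independent copies, a familiar device for information inequalities~\cite{zhang}.

\begin{proof}[Proof of \cref{prop:axioms}]
Finitely many quantities attain their generic ranks simultaneously on a dense open set. At a point of this set, $h(a)$ is the dimension of the span of the differentials of the coordinates of $a$. This gives (P1) and the first two sentences of (P2). The rest of (P2) follows from regularity and the identities
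\begin{equation*}
dx_\ell = D\sigma_\ell(z_\ell)\,dz_\ell
\quad\text{ and }\quad
du_\ell = H_\ell\,dz_\ell + D\sigma_\ell(z_\ell)^*\,dv_\ell.
\end{equation*}
For (P3), let $e$ consist of coordinates of $y$ whose differentials form a basis of the span of $dy$ modulo the span of $db$.

For (P4), we treat $a = Ay$, as the transposed case is identical. The coordinates of $(dA)y = da - A\,dy$ lie in the span of $dy$ and $da$. As $y \neq 0$, they are $n$ independent forms in $dA$. Hence $I(A; y, a) \ge n$.

Now suppose that $h(y \mid \kappa, A) \ge j$. By the constant rank theorem, a generic point has a neighborhood with analytic product coordinates $(s, \xi)$ in which $(\kappa, A)$ depends only on $s$ and is an immersion in $s$. On the space of tuples $(s, \xi_1, \dots, \xi_j)$, set
\begin{equation*}
y_i = y(s, \xi_i), \quad b_i = (y_i, Ay_i), \quad b = (b_1, \dots, b_j).
\end{equation*}
Each projection to $(s, \xi_i)$ is a submersion, so it preserves generic ranks. As $\partial y/\partial \xi$ has rank at least $j$, the values of $y(s, \cdot)$ span at least $j$ dimensions. Thus $y_1, \dots, y_j$ are generically linearly independent. The $jn$ coordinates of the vectors $(dA)y_i$ are then independent and lie in the span of $db$. Hence $h(A \mid b) \le n^2 - jn$. Since $h(A \mid \kappa) \ge n^2 - h(\kappa)$, we obtain
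\begin{equation*}
I(A; b \mid \kappa) \ge jn - h(\kappa).
\end{equation*}
On the other hand, $h(b \mid \kappa) \le j\,h(y, a \mid \kappa)$. The Jacobian of $b$ with respect to $(\xi_1, \dots, \xi_j)$ is block diagonal, so $h(b \mid \kappa, A) = j\,h(y, a \mid \kappa, A)$. Therefore $I(A; b \mid \kappa) \le j\,I(A; y, a \mid \kappa)$, which proves (P4).
\end{proof}

\section{Finite fields}
\label{sec:finite}

Let $\KC(a \mid b)$ denote conditional Kolmogorov complexity, and take logarithms in base $2$. We use two standard facts~\cite{li}. An element of a set of size $M$ that can be enumerated from $b$ has complexity at most $\log M + O(1)$ given $b$. For strings $a, b$ of length at most $p$, symmetry of information states that $\KC(a, b) = \KC(b) + \KC(a \mid b) + O(\log p)$. Both facts hold uniformly under any additional condition.

\begin{proof}[Proof of \cref{thm:finite}]
Fix all parameters other than $q$, and suppose that there is a contradicting program for infinitely many primes $q$. All complexities will be conditioned on $q$ and on this program. In the case of \cref{thm:dense}, we regard the $2L$ shares as the input.

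Let $d$ be the number of input variables. By counting, the program is correct on some input of complexity at least $d\log q - O(1)$. We fix such an input for each $q$. A zero of a fixed nonzero integer polynomial has complexity at most $(d-1)\log q + O(1)$. Thus, for large $q$, our input satisfies the finitely many nonvanishing conditions used for regularity and freezing. We pass to a subsequence of primes on which the sequence of variables or layers read is the same. In the case of \cref{thm:general}, we select the classes as before and add the values of all other variables to the condition.

A quantity is now a sequence of strings of length $O(\log q)$, indexed by $q$. Define
\begin{equation*}
h(a) = \lim \frac{\KC(a)}{\log q}
\end{equation*}
along a fixed free ultrafilter. The states of the program form a protocol exactly as in \cref{sec:programs}. Since the proof of \cref{thm:protocol} uses only (P1)--(P4), it remains to verify these properties.

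Symmetry of information gives $h(a \mid b) = \lim \KC(a \mid b)/\log q$. This yields (P1) and $h(\W) = 2Ln^2$. A vector with $d'$ coordinates has a description of length $d'\log q + O(1)$, and computed quantities have conditional complexity $O(1)$. The vector $z_\ell$ is a nonsingular solution of each of the systems $\sigma_\ell(z) = x_\ell$ and $D\sigma_\ell(z)^*v_\ell = u_\ell$. By B\'ezout's theorem, the number of such solutions is at most the product of the degrees, which is bounded independently of $q$. Also, $v_\ell$ is obtained from $z_\ell$ and $u_\ell$ by inverting a matrix. This proves (P2). For (P3), let $e$ be a shortest description of $y$ given $b$.

For (P4), we again treat $a = Ay$. As $y \neq 0$, exactly $q^{n^2-n}$ matrices map $y$ to $a$, so $I(A; y, a) \ge n$. Suppose that $h(y \mid \kappa, A) \ge j$. Let $\delta = \KC(y, a \mid \kappa)$, and let $\mathcal D$ be the set of pairs of vectors of complexity at most $\delta$ given $\kappa$. Then $|\mathcal D| \le 2^{\delta+1}$. For a matrix $B$, set
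\begin{equation*}
Y(B) = \{y' : (y', By') \in \mathcal D\},
\end{equation*}
and let $\eta = \lfloor \log |Y(A)| \rfloor$. Since $y \in Y(A)$, and this set can be enumerated from $\kappa, A, \delta$, we have $\KC(y \mid \kappa, A) \le \eta + o(\log q)$. In particular, $2^\eta \ge 2q^{j-1}$ for a set of primes in the ultrafilter.

For these primes, each $B$ with $|Y(B)| \ge 2^\eta$ agrees with at least $2^{(\eta-1)j}$ ordered $j$-tuples of pairs in $\mathcal D$ whose first components are linearly independent. Each such tuple agrees with exactly $q^{n^2-jn}$ matrices. Hence there are at most $2^{(\delta-\eta+2)j}q^{n^2-jn}$ such matrices $B$. They include $A$ and can be enumerated from $\kappa, \delta, \eta$. Passing to the limit, we obtain
\begin{equation*}
n^2 - h(\kappa) \le h(A \mid \kappa) \le n^2 - jn + j\bigl(h(y, a \mid \kappa) - h(y \mid \kappa, A)\bigr).
\end{equation*}
The difference in parentheses equals $I(A; y, a \mid \kappa)$, which proves (P4).
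\end{proof}

\end{document}
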